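# The Price of Collinearity in High-dimensional Regression with Missing Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bounds of Wang, Wang, Balakrishnan and Singh for sparse regression with missing covariates grow with the square of the condition number $\kappa$ of the design. With complete data the first power suffices, and existing lower bounds for the missing data problem treat $\kappa$ as a constant. We determine the minimax rate jointly in $\kappa$, the observation probability $\rho$, the sparsity $s$, the dimension $p$, and the signal and noise levels, for both known and unknown design covariance.

Our first result is that the factor $\kappa^2$ is unavoidable at any fixed positive missing rate. The hard designs are Gaussian and are built from erasure codes. Our second result is that the accompanying factor $s\log p$ can be reduced, and that its sharp replacement is
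$$
s\min\{\log(ep/s),\ \log(1/\rho)\,\log_\kappa(\kappa p/s)\}.
$$
Thus the condition number becomes the base of the logarithm. The upper bound rests on a contraction inequality for random coordinate projections, which limits the number of sparse directions that erasures can hide.

## 1 Introduction

Strong correlation among covariates and missing entries often occur in the same dataset. Each difficulty is well understood on its own. With a fully observed Gaussian design, best subset selection has prediction error of order $\sigma^2s\log(ep/s)/n$, whatever the covariance [13]. Its squared estimation error is therefore at most linear in the condition number. With a well-conditioned design, the cost of missing entries was determined by Wang et al. [14] and Risebrow and Berrett [10].

When both difficulties are present, Theorem 1 of [14] bounds the squared error of a modified Dantzig selector by a quantity that is quadratic in the condition number. The usual analysis of the Dantzig selector gives the same square with complete data, where a better estimator removes it. One might expect that it can be removed here too. We show that only a logarithmic improvement is possible, and we identify that improvement up to constants.

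### 1.1 Preliminaries

We observe $n$ independent copies of $(y,O,X_O)$, where
$$
y=\langle X,\beta^*\rangle+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),
$$
and the set $O\subseteq[p]$ contains each index independently with probability $\rho$. The vector $\beta^*$ is $s$-sparse, with $\|\beta^*\|_2\le M$. We scale $X$ to have sub-Gaussian parameter one and assume that its covariance satisfies $\Sigma\succeq I/\kappa$. In the notation of [14], $\kappa=\sigma_x^2/\lambda_{\min}$. Define
$$
V=\begin{cases}\sigma^2+M^2&\text{if }\Sigma\text{ is known},\\ \sigma^2+M^2/\rho&\text{if }\Sigma\text{ is unknown},\end{cases}
\qquad
H=s\min\Big\{\log\frac{ep}{s},\ \log\frac1\rho\cdot\log_\kappa\frac{\kappa p}{s}\Big\}.
$$
Both upper bounds of [14] read $\kappa^2Vs\log p/(\rho n)$. We show that the minimax rate is $\kappa^2VH/(\rho n)$.

The mechanism is as follows. If $\Sigma v=v/\kappa$, moving $\beta^*$ by $v$ changes $\mathbb E[Xy]$ by only $v/\kappa$. Complete data partly compensate for this, because the combination $\langle v,X\rangle$ has small variance. Erasures destroy the cancellation behind that small variance, which costs a second factor of $\kappa$. To be destroyed reliably, however, a cancellation must tie together about $\log\kappa/\log(1/\rho)$ coordinates. This leaves fewer choices for the support.

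### 1.2 Related work

Rosenbaum and Tsybakov [11] and Loh and Wainwright [7] gave early guarantees for sparse regression with missing covariates. Wang et al. [14] found the gap between known and unknown covariance. Their lower bounds use $\Sigma=I$ or a small perturbation of it. Risebrow and Berrett [10] proved the $1/\rho^2$ lower bound for the whole vector that was conjectured in [14]. Their rates treat the eigenvalue bounds as constants. Chandrasekher, El Alaoui and Montanari [2] analyzed imputation by conditional expectations. Their bound involves the smallest eigenvalue of the covariance of the imputed design, and is shown to be optimal at $\Sigma=I$.

Our lower bound borrows two devices from [14]. One is a block of equal coefficients whose missing entries act as noise. The other is a simultaneous perturbation of $\beta^*$ and $\Sigma$. The new ingredient is the design to which they are applied.

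With complete data, Pathak and Ma [9] studied minimax rates under a bound on the smallest singular value of the design. Zhang, Wainwright and Jordan [15] showed, under a complexity assumption, that restricted eigenvalues enter the prediction error of polynomial-time sparse estimators. Kelner et al. [6] used erasure-robust matrices to construct hard designs for the preconditioned Lasso. The obstruction studied here applies to all estimators.

The stability of Gaussian matrices under deletion of columns is familiar from frame theory [4]. Our counting bound has a relative in coding theory, where Samorodnitsky [12] bounds the weight distribution of a binary code through the ranks of random coordinate subsets. Our contraction inequality is modelled on the classical bound $\mathbb P_{\rho^t}(\mathcal E)\le\mathbb P_\rho(\mathcal E)^t$ for increasing events [5]. Estimation through pairwise tests follows Birgé [1], with median-of-means tests as in [8].

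### 1.3 Outline

Section 2 describes the estimator and states the upper and lower bounds (Theorems 1 and 2). Section 3 treats a single coefficient (Theorem 3). Section 4 discusses limitations. Section 5 contains the main proofs, and the supplement proves the supporting lemmas.

### 1.4 Notation

We write $\|v\|_\Sigma^2=v^\top\Sigma v$. For $T\subseteq[p]$, $\mathbb R^T$ is the space of vectors supported on $T$, and $v_T$ is the restriction of $v$ to $T$, padded with zeros when appropriate. The notation $A\sim r$ means that $A$ contains each index independently with probability $r$. A set is $\epsilon$-separated if its pairwise distances exceed $\epsilon$. Positive constants $c,C,C_1,C_2$ depend only on the number $\bar\rho$ in (A3) below. The values of $c$ and $C$ may change between occurrences.

## 2 Rate-optimal Estimation

### 2.1 A two-stage tournament estimator

Let $\mathcal B=\{b:\|b\|_0\le s,\ \|b\|_2\le M\}$, and divide the sample into three folds of size $\lfloor n/3\rfloor$. Put $r=1-\sqrt{1-\rho}\in[\rho/2,\rho]$. For each observation, draw $(A,A')$ from the conditional law of two independent sets $A,A'\sim r$ given $A\cup A'=O$. Unconditionally, these two sets are independent, and $X$ is observed on both.

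**The working covariance.** If $\Sigma$ is known, set $\widehat\Sigma=\Sigma$ and $k=p$. Otherwise set
$$
k=\begin{cases}2s&\text{if }\log(p/s)\ge\log^2\kappa,\\ p&\text{otherwise},\end{cases}\tag{1}
$$
and compute $\widehat\Sigma$ from the first fold as in Lemma 1. Its eigenvalues lie in $[1/\kappa,1]$.

**Two norms.** Let $\Pi_T$ be the projection onto $\mathbb R^T$ that is orthogonal for the inner product $u^\top\widehat\Sigma v$. Define
$$
N_1(v)^2=\mathbb E_{A\sim r}\max_{T\subseteq A,\ |T|\le k}\|\Pi_Tv\|_{\widehat\Sigma}^2,\qquad N_2(v)=\|v\|_{\widehat\Sigma}.
$$
Both are norms, and $N_1\le N_2\le\|\cdot\|_2$. The first measures how much of $\langle v,X\rangle$ can be linearly predicted from the observed entries.

Each norm has an associated weight vector $w_v(A)\in\mathbb R^A$. For $N_1$ it is $\Pi_Tv$ at a maximizing $T$. For $N_2$ it is $v_A/r$. Write $\bar w_v=\mathbb E\,w_v(A)$.

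**Tournaments.** Given $j\in\{1,2\}$, a set $\mathcal C\subseteq\mathcal B$ and $\epsilon>0$, choose a maximal $\epsilon$-separated subset of $\mathcal C$ in the norm $N_j$. We call it the net. List each pair of net points once as $(b,b')$, and put $v=b'-b$ and $\bar b=(b+b')/2$. Each observation supplies a statistic
$$
\xi=\begin{cases}\langle w_v(A),X\rangle\,y-\bar w_v^\top\Sigma\bar b&\text{if }\Sigma\text{ is known},\\[2pt]
\langle w_v(A),X\rangle\,\big(y-\langle\bar b_{A'},X\rangle/r\big)&\text{if }\Sigma\text{ is unknown}.\end{cases}
$$
In both cases $\mathbb E\xi=\bar w_v^\top\Sigma(\beta^*-\bar b)$.

If $N_j(v)<16\epsilon$, declare $b$ the winner. Otherwise declare $b'$ the winner when a median-of-means estimate of $\mathbb E\xi$ is positive, and $b$ when it is not. The block size is specified in the proof of Lemma 3. The tournament returns a net point that minimizes the largest $N_j$-distance to a point that beats it, taken to be zero if there is none.

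**The estimator.** Set
$$
\epsilon_1^2=C_1\frac{\kappa^{1/4}Vs\log(ep/s)}{n},\qquad \epsilon_2^2=C_2\frac{\kappa VH}{\rho n}.
$$
On the second fold, run the $N_1$ tournament over $\mathcal B$ at scale $\epsilon_1$, and call its output $\widetilde\beta$. On the third fold, run the $N_2$ tournament at scale $\epsilon_2$ over
$$
\mathcal B'=\{b\in\mathcal B:N_1(b-\widetilde\beta)\le17\epsilon_1\}.
$$
Its output is $\widehat\beta$.

### 2.2 Assumptions

- **(A1)** *Gaussian noise:* $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$.
- **(A2)** *Sub-Gaussian design:* $\mathbb Ee^{\langle u,X\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, and $\Sigma\succeq I/\kappa$, where $\kappa\ge16$. In particular, $\Sigma\preceq I$.
- **(A3)** *Missing completely at random:* $O\sim\rho$ is independent of $(X,\varepsilon)$, and $0<\rho\le\bar\rho$ for a fixed $\bar\rho<1$.
- **(A4)** *Sparsity:* $\beta^*\in\mathcal B$, where $1\le s\le p$.

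Estimators may use $s,M,\sigma,\rho$ and $\kappa$. The upper bound extends to known unequal observation probabilities, by discarding entries until every probability equals the smallest one.

### 2.3 Rates of convergence and minimax lower bounds

**Theorem 1.** *Assume (A1)–(A4) and $n\ge3$. If $\Sigma$ is unknown, assume also that*
$$
n\ge C\kappa^3\rho^{-3}\,k\log(ep/k),\tag{2}
$$
*with $k$ as in (1). Then, with probability at least $1-3e^{-s}$,*
$$
\|\widehat\beta-\beta^*\|_\Sigma^2\le C\frac{\kappa VH}{\rho n},\qquad
\|\widehat\beta-\beta^*\|_2^2\le C\min\Big\{M^2,\frac{\kappa^2VH}{\rho n}\Big\}.
$$

**Remarks.**

1. For fixed $\rho$, we have $H\asymp s\log_\kappa(\kappa p/s)$. If $\kappa$ is a fixed positive power of $p/s$, then $H\asymp s$ and the logarithm disappears.
2. A sharper analysis of the estimator in [14], with the tuning prescribed there, cannot give this gain. For known $\Sigma=I/\kappa$, that estimator soft-thresholds at a level of order $\kappa\sqrt{V\log p/(\rho n)}$. On $s$ large coefficients, its squared bias is already of order $\kappa^2Vs\log p/(\rho n)$.
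3. In the first case of (1), condition (2) is $n\gtrsim(\kappa/\rho)^3s\log(ep/s)$. In the second case, it follows from $n\gtrsim(\kappa/\rho)^3\kappa^{\log\kappa}s$. No sparsity of $\Sigma$ or $\Sigma^{-1}$ is needed.

The next theorem shows that no further improvement is possible.

**Theorem 2.** *Let $\kappa\ge16$, $\rho\le\bar\rho$, $C\log\kappa\le s\le p$ and $\sigma^2\ge\rho^{s/4}M^2$. In both the known and the unknown covariance settings, and for every $n$,*
$$
\inf_{\widehat\beta}\ \sup\ \mathbb P\Big(\|\widehat\beta-\beta^*\|_2^2\ge c\min\Big\{M^2,\frac{\kappa^2VH}{\rho n}\Big\}\Big)\ge\frac12 .
$$
*The supremum is over $\beta^*\in\mathcal B$ and Gaussian designs satisfying (A2). In the known covariance setting, a single covariance matrix suffices.*

**Remarks.**

1. Under their joint conditions, Theorems 1 and 2 determine the minimax rate. When $\kappa^2VH/(\rho n)\le M^2$, the inequality $\|\cdot\|_\Sigma^2\ge\|\cdot\|_2^2/\kappa$ shows that the prediction bound is sharp as well:

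| | Squared $\ell_2$ error | Prediction error |
|---|---|---|
| $\Sigma$ known | $\kappa^2\,\dfrac{\sigma^2+M^2}{\rho}\,\dfrac Hn$ | $\kappa\,\dfrac{\sigma^2+M^2}{\rho}\,\dfrac Hn$ |
| $\Sigma$ unknown | $\kappa^2\Big(\dfrac{\sigma^2}{\rho}+\dfrac{M^2}{\rho^2}\Big)\dfrac Hn$ | $\kappa\Big(\dfrac{\sigma^2}{\rho}+\dfrac{M^2}{\rho^2}\Big)\dfrac Hn$ |

2. In particular, the condition-free prediction rate of the complete data problem is unattainable, even if only one percent of the entries are missing and computation is unlimited.
3. If $\kappa$ is at most a fixed power of $1/\rho$, then $H\asymp s\log(ep/s)$. In this range the bounds of [14] are optimal, apart from the replacement of $\log p$ by $\log(ep/s)$.
4. For fixed $\rho$, a condition of the form $s\gtrsim\log\kappa$ is necessary. Every $2s$-sparse $v$ satisfies $N_1(v)^2\ge r^{2s}N_2(v)^2$. If $r^{2s}\ge\kappa^{-1/4}$, the first-stage estimate therefore has squared error $O(\kappa^{3/2}Vs\log(ep/s)/n)$.
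5. The condition on $\sigma$ excludes only noise that is exponentially small in $s$. It plays the role of the exponential term in Theorems 2 and 3 of [14].

## 3 Individual regression coefficients

With complete data, least squares estimates one coefficient with asymptotic variance $\sigma^2(\Sigma^{-1})_{jj}/n\le\kappa\sigma^2/n$. Missing entries force the second power of $\kappa$ for this task too.

**Theorem 3.** *Under the conditions of Theorem 2, and with the same supremum, every fixed $j\in[p]$ satisfies*
$$
\inf_{\widehat\beta}\ \sup\ \mathbb P\Big(|\widehat\beta_j-\beta_j^*|^2\ge c\min\Big\{M^2,\frac{\kappa^2V}{\rho n}\Big\}\Big)\ge\frac14 .
$$

**Remarks.**

1. For unknown $\Sigma$, this multiplies the lower bound in Theorem 3 of [14] by $\kappa^2$. It also bounds from below the length of any uniformly valid confidence interval with coverage above $3/4$.
2. For known $\Sigma$, the bound is attained by averaging $\langle(\Sigma^{-1}e_j)_O,X\rangle y/\rho$. This statistic has mean $\beta_j^*$ and second moment at most $C\kappa^2V/\rho$.

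## 4 Discussion

Collinearity and missing entries reinforce each other. Together they square the condition number in the minimax rate. The designs that do this admit relatively few hard supports, which accounts for the smaller logarithmic factor.

Three questions remain. Our estimator searches over exponentially large nets, and we do not know whether a polynomial-time method attains $H$. For unknown covariance, we do not claim that the sample size requirement (2) is sharp, particularly in the second case of (1). Finally, our constants depend on $\bar\rho$, so the results do not describe the transition to complete data as $\rho\to1$.

## 5 Proofs

### 5.1 Additional notation

Put $\eta=\sqrt r/(2\kappa^{3/2})$. We call $\widehat\Sigma$ *accurate* if
$$
|u^\top(\widehat\Sigma-\Sigma)w|\le\eta\|u\|_2\|w\|_2\quad\text{for all $k$-sparse }u,w.\tag{3}
$$
Differences of elements of $\mathcal B$ are always $k$-sparse.

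For a $k$-sparse $v$ with support $S$, the Cauchy–Schwarz inequality gives
$$
N_2(v)^2=\mathbb E\big[(v_A/r)^\top\widehat\Sigma\,\Pi_{A\cap S}v\big]\le\|v\|_2N_1(v)/\sqrt r .
$$
Since $\|v\|_2\le\sqrt\kappa N_2(v)$, it follows that
$$
N_2(v)\le\sqrt{\kappa/r}\,N_1(v),\qquad\|v\|_2\le\kappa N_1(v)/\sqrt r.\tag{4}
$$

We say that a net at scale $\epsilon$ has *dimension at most $D$* if, for all $x\ge1$, every ball of radius $x\epsilon$ contains at most $(5x)^D$ of its points. By comparison of volumes, such a ball contains at most $\binom ps(1+4x)^s$ points of an $\epsilon$-separated subset of $\mathcal B$. Hence every net in $\mathcal B$, in either norm, has dimension at most $2s\log(ep/s)$.

### 5.2 Proof of Theorem 1

The following three lemmas are proved in Section B.

**Lemma 1.** *Under (2), the first fold yields a symmetric $\widehat\Sigma$ with eigenvalues in $[1/\kappa,1]$ that is accurate with probability at least $1-e^{-s}$.*

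**Lemma 2.** *Suppose $\widehat\Sigma$ is accurate. For $j\in\{1,2\}$ and $k$-sparse $u,v$, the weights associated with $N_j$ satisfy*
$$
\bar w_v^\top\Sigma v\ge\tfrac12N_j(v)^2,\qquad|\bar w_v^\top\Sigma u|\le2N_j(v)N_j(u).
$$
*For a pair in $\mathcal B$ with difference $v$, we have $\operatorname{Var}\xi\le\Lambda_jVN_j(v)^2$, where $\Lambda_1=C\kappa^{1/4}$ and $\Lambda_2=C\kappa/\rho$.*

**Lemma 3.** *Suppose $\widehat\Sigma$ is accurate and $\beta^*\in\mathcal C$. Suppose the net has dimension at most $D$, where $D\ge s$, and $n\epsilon^2\ge C\Lambda_jVD$. On an independent fold, the $N_j$ tournament returns a point within $N_j$-distance $17\epsilon$ of $\beta^*$ with probability at least $1-e^{-s}$.*

The main step is to count the sparse vectors that are small in $N_1$ but well separated in $N_2$.

**Proposition 1.** *Let $(k,\delta)$ be either $(p,1)$ or $(2s,\kappa^{-2})$, and let $t=\lceil2\log_\kappa(p/s)\rceil$. Let $\mathcal P$ be a set of $2s$-sparse vectors that is $\epsilon$-separated in $N_2$ and lies in an $N_2$-ball of radius $x\epsilon$, where $x\ge1$. If $N_1(v)\le\kappa^{-1/4}\epsilon/16$ for all $v\in\mathcal P$, then*
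$$
|\mathcal P|\le2(\delta r^t)^{-2s}(5x)^{10s}.
$$

We now prove the theorem. Condition on an accurate $\widehat\Sigma$. For large $C_1$, Lemma 3 with $D=2s\log(ep/s)$ shows that $\beta^*\in\mathcal B'$ with probability at least $1-e^{-s}$. Condition also on a second fold for which this holds.

Since $H\ge cs\log(ep/s)/\log\kappa$,
$$
\frac{\kappa^{1/2}\epsilon_1^2}{\epsilon_2^2}\le C\,\frac{C_1}{C_2}\,\kappa^{-1/4}\log\kappa .
$$
Taking $C_2$ large therefore gives $17\epsilon_1\le\kappa^{-1/4}\epsilon_2/16$. Proposition 1 then applies to the vectors $b-\widetilde\beta$, where $b$ ranges over the points of the second net in any given ball.

We have $t\le2\log_\kappa(\kappa p/s)$, $\log(1/r)\le C\log(1/\rho)$ and $\log(1/\rho)\ge c$. We use $\delta=\kappa^{-2}$ only in the first case of (1), and there $\log(1/\delta)\le2\log_\kappa(p/s)$. The second net thus has dimension at most
$$
Cs\log(1/\rho)\log_\kappa(\kappa p/s).
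$$
It also has dimension at most $2s\log(ep/s)$, and hence at most $CH$.

After increasing $C_2$ if necessary, Lemma 3 gives $N_2(\widehat\beta-\beta^*)\le17\epsilon_2$ with probability at least $1-e^{-s}$. By (3), $\|v\|_\Sigma^2\le2N_2(v)^2$ for $k$-sparse $v$. This proves the prediction bound. The $\ell_2$ bound follows from $\Sigma\succeq I/\kappa$ and $\widehat\beta\in\mathcal B$. ∎

### 5.3 Proof of Proposition 1

In this subsection, orthogonality, distances, eigenvalues and the order $\preceq$ all refer to the inner product $[u,v]=u^\top\widehat\Sigma v$. Put $\tau=\kappa^{-1/2}$. For $U\subseteq[p]$, define the positive operator
$$
J_U=\mathbb E_{A\sim r}\,\Pi_{A\cap U}.
$$
For $T\subseteq U$, let $\lambda_i$ be the eigenvalues of the compression of $J_U$ to $\mathbb R^T$, and set
$$
\Phi_U(T)=\sum_i(\tau-\lambda_i)_+ .
$$
Let $\mathcal L_U(T)$ be the span of the eigenvectors of this compression with $\lambda_i<\tau/2$. Then $\dim\mathcal L_U(T)\le2\Phi_U(T)/\tau$.

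**Step 1: contraction.** We claim that
$$
\mathbb E_{A\sim r}\,\Phi_U(T\cap A)\le\tau\,\Phi_U(T).\tag{5}
$$
Compress $J_U$ to $\mathbb R^{T\cap A}$, and let $Q_A$ project onto the span of its eigenvectors with eigenvalue below $\tau$. Then
$$
\Phi_U(T\cap A)=\operatorname{tr}\big(Q_A(\tau I-J_U)\big),\qquad Q_A\preceq\Pi_{A\cap U}.
$$
The average $Q=\mathbb EQ_A$ satisfies $0\preceq Q\preceq J_U$ and $Q=\Pi_TQ\Pi_T$. Let $(\phi_i)$ be an orthonormal eigenbasis for the compression to $\mathbb R^T$. Then $0\le[\phi_i,Q\phi_i]\le\lambda_i$, so
$$
\mathbb E\,\Phi_U(T\cap A)=\sum_i(\tau-\lambda_i)[\phi_i,Q\phi_i]\le\sum_i(\tau-\lambda_i)_+\lambda_i\le\tau\Phi_U(T).
$$
This proves (5).

Now iterate (5) with independent $A_1,\dots,A_t\sim r$. Since $\Phi_U(U)\le\tau p$ and $\tau^t\le s/p$, every fixed $U$ satisfies
$$
\mathbb E\dim\mathcal L_U(U\cap A_1\cap\dots\cap A_t)\le2s.\tag{6}
$$

**Step 2: comparison of $J_U$ with $N_1$.** Fix $v\in\mathcal P$ with support $S$, and let $U=S\cup U_0$ with $U_0\sim\delta$. We claim that
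$$
\mathbb E\,[v,J_Uv]\le2N_1(v)^2.\tag{7}
$$
If $(k,\delta)=(p,1)$, then $[v,J_Uv]=N_1(v)^2$ and there is nothing to prove.

Otherwise put $z=v-\Pi_{A\cap S}v$. For every $T$,
$$
N_2(\Pi_Tz)^2=(\widehat\Sigma z)_T^\top(\widehat\Sigma_{TT})^{-1}(\widehat\Sigma z)_T\le\kappa\|(\widehat\Sigma z)_T\|_2^2 .
$$
The vector $\widehat\Sigma z$ vanishes on $A\cap S$ and depends only on $A\cap S$. Each index outside $S$ belongs to $A\cap U$ with probability $r\delta$, independently of $A\cap S$. Also $\|\widehat\Sigma z\|_2\le N_2(z)\le N_2(v)$. By Pythagoras' theorem and (4),
$$
\begin{aligned}
\mathbb E[v,J_Uv]&=\mathbb EN_2(\Pi_{A\cap S}v)^2+\mathbb EN_2(\Pi_{A\cap U}z)^2\\
&\le N_1(v)^2+\kappa r\delta N_2(v)^2\le(1+\kappa^2\delta)N_1(v)^2 .
\end{aligned}
$$
This proves (7).

**Step 3: double counting.** Draw $U\sim\delta$ and set $T=U\cap A_1\cap\dots\cap A_t$. Call $v\in\mathcal P$ *captured* if
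$$
\operatorname{supp}(v)\subseteq T,\qquad\dim\mathcal L_U(T)\le10s,\qquad[v,J_Uv]\le8N_1(v)^2 .
$$

Fix $v$ with support $S$. The event $S\subseteq T$ has probability at least $(\delta r^t)^{2s}$. Conditionally on it, we may write $U=S\cup U_0$ and $T=S\cup T_0$, where $U_0\sim\delta$ and $T_0$ is the intersection of $U$ with $t$ fresh sets of law $\sim r$.

By (6) and Markov's inequality, $\dim\mathcal L_U(T_0)\le8s$ with probability at least $3/4$. Eigenvalue interlacing gives $\dim\mathcal L_U(T)\le\dim\mathcal L_U(T_0)+2s$. By (7), the third condition also holds with probability at least $3/4$. Thus $v$ is captured with probability at least $\frac12(\delta r^t)^{2s}$.

On the other hand, every captured $v$ satisfies
$$
\operatorname{dist}(v,\mathcal L_U(T))^2\le\frac2\tau[v,J_Uv]\le\frac{\epsilon^2}{16}.
$$
The projections of the captured vectors onto $\mathcal L_U(T)$ are therefore $(\epsilon/2)$-separated. They lie in a ball of radius $x\epsilon$ in a space of dimension at most $10s$, so there are at most $(1+4x)^{10s}$ of them. Taking expectations gives
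$$
\tfrac12(\delta r^t)^{2s}|\mathcal P|\le(5x)^{10s}. \qquad ∎
$$

### 5.4 Proof of Theorem 2

Put $\mu=16/\kappa$ and $s_0=\lfloor s/2\rfloor$. The following lemma supplies the hard design. It is proved in Section C.

**Lemma 4.** *Suppose $C\log\kappa\le s\le p$. There are a covariance matrix $\Gamma$ on $\mathbb R^{p-s_0}$ with eigenvalues in $[\mu,1]$ and a finite set $\mathcal V$ of unit vectors such that every $v\in\mathcal V$ satisfies*
$$
\|v\|_0\le s/2,\qquad\Gamma v=\mu v,\qquad\mathbb E_{O\sim\rho}\big[v_O^\top(\Gamma_{OO})^{-1}v_O\big]\le C\rho.\tag{8}
$$
*Moreover, $|\mathcal V|\ge\max\{16,e^{cH}\}$, and $\|v-v'\|_2^2\ge1/20$ for distinct $v,v'\in\mathcal V$.*

*There are also a matrix $\Gamma$ with eigenvalues in $[\mu,1]$ and a unit vector $v^\circ$ that satisfy (8) and have $\|v^\circ\|_\infty\ge c$.*

**The hypotheses.** Let $a\in\mathbb R^{s_0}$ have equal entries and norm $M/4$. Let $Z\sim N(0,I_{s_0})$ and $W\sim N(0,\Gamma)$ be independent. For $0<\alpha\le M/8$ and $\theta\in\{0,\alpha/\|a\|_2^2\}$, associate with $v\in\mathcal V$ the model
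$$
X=\tfrac12\big(Z-\theta\langle v,W\rangle a,\ W\big),\qquad\beta_v=2(a,\alpha v).
$$
Then $\beta_v\in\mathcal B$. Since $\theta\|a\|_2\le1/2$, the map $(Z,W)\mapsto X$ has singular values in $[1/4,3/4]$. Hence $I/\kappa\preceq\Sigma\preceq I$, and (A2) holds. When $\theta=0$, the covariance does not depend on $v$.

**The divergence.** Fix the observed index sets $O_1$ and $O_2$ in the two blocks, and write $\zeta=\langle v,W\rangle$. The observation is equivalent to $W_{O_2}$ together with
$$
\begin{aligned}
Y_1&=Z_{O_1}-\theta\zeta a_{O_1},\\
Y_2&=y-\langle a_{O_1},Y_1\rangle=\langle a_{O_1^c},Z\rangle+\varepsilon+\big(\alpha-\theta\|a_{O_1^c}\|_2^2\big)\zeta .
\end{aligned}
$$
This change of variables does not involve $v$. The two noise terms are independent of each other and of $W$. After whitening and rotation, $Y=(Y_1,Y_2)$ consists of $\sqrt\gamma\,\zeta+N(0,1)$ and independent noise, where
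$$
\gamma=\theta^2\|a_{O_1}\|_2^2+\frac{(\alpha-\theta\|a_{O_1^c}\|_2^2)^2}{\sigma^2+\|a_{O_1^c}\|_2^2}.
$$

Because $\operatorname{Var}\zeta=\mu$, neither the law of $Y$ nor the law of $W_{O_2}$ depends on $v$. Let $P_v$ be the law of one observation. Let $P_0$ have the same pattern distribution, with $Y$ and $W_{O_2}$ drawn independently from their marginal laws given the pattern. By (8),
$$
\iota:=\operatorname{Var}\mathbb E[\zeta\mid W_{O_2}]=\mu^2\,v_{O_2}^\top(\Gamma_{O_2O_2})^{-1}v_{O_2}.
$$
The variables $\gamma$ and $\iota$ are independent, so the Gaussian mutual information formula gives
$$
\mathrm{KL}(P_v\|P_0)=\frac12\mathbb E\log\frac{1+\gamma\mu}{1+\gamma(\mu-\iota)}\le\frac12\,\mathbb E\gamma\;\mathbb E\iota\le\frac{C\rho}{\kappa^2}\,\mathbb E\gamma .
$$

To bound $\mathbb E\gamma$, let $K\sim\mathrm{Bin}(s_0-1,1-\rho)$. We have $1/K\le2/(K+1)$ for $K\ge1$, and $\mathbb E(K+1)^{-1}\le1/(s_0(1-\rho))$. Therefore
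$$
\omega:=\mathbb E\frac1{\sigma^2+\|a\|_2^2K/s_0}\le\min\Big\{\frac1{\sigma^2},\ \frac{\rho^{s_0-1}}{\sigma^2}+\frac2{(1-\rho)\|a\|_2^2}\Big\}\le\frac C{\sigma^2+M^2}.
$$
The last step uses $s_0-1\ge s/4$ and $\sigma^2\ge\rho^{s/4}M^2$.

If $\theta=0$, then $\mathbb E\gamma\le\alpha^2\omega$. If $\theta=\alpha/\|a\|_2^2$, then
$$
\gamma\le\theta^2\sum_{i\in O_1}a_i^2\Big(1+\frac{\|a\|_2^2}{\sigma^2+\|a_{O_1^c}\|_2^2}\Big).
$$
Conditioning each term on $i\in O_1$ gives
$$
\mathbb E\gamma\le\theta^2\rho\|a\|_2^2(1+\|a\|_2^2\omega)\le C\alpha^2\rho/M^2 .
$$
In summary,
$$
\mathrm{KL}(P_v\|P_0)\le\frac{C\rho\alpha^2}{\kappa^2V_\theta},\qquad
V_\theta=\begin{cases}\sigma^2+M^2&\text{if }\theta=0,\\M^2/\rho&\text{if }\theta\ne0.\end{cases}\tag{9}
$$

**Conclusion.** Choose $\alpha^2=c\min\{M^2,\kappa^2V_\theta H/(\rho n)\}$, with $c$ small enough that $\alpha\le M/8$ and $n\,\mathrm{KL}(P_v\|P_0)\le\frac14\log|\mathcal V|$. By Lemma 6, every rule for identifying $v$ errs with probability at least $1/2$ for some $v$. Since $\|\beta_v-\beta_{v'}\|_2^2\ge\alpha^2/5$, every estimator has squared error at least $\alpha^2/20$ with probability at least $1/2$ for some $v$.

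The choice $\theta=0$ proves the known covariance bound. For unknown covariance both choices are available, and the larger $V_\theta$ is at least $V/2$. ∎

### 5.5 Proof of Theorem 3

Use the construction of Section 5.4 with the two vectors $\pm v^\circ$. Permute coordinates so that the largest entry of $v^\circ$ falls in position $j$. Take $\alpha^2=c\min\{M^2,\kappa^2V_\theta/(\rho n)\}$, so that (9) gives $n\,\mathrm{KL}(P_{\pm v^\circ}\|P_0)\le1/8$.

By Pinsker's inequality and the triangle inequality, the two sample laws are within total variation distance $1/2$. Every test therefore errs with probability at least $1/4$ under one of them. Their $j$th coefficients differ by at least $c\alpha$. Choosing $\theta$ as before completes the proof. ∎

---

# Supplementary Material

## A Technical lemmas

The four lemmas in this section are standard.

**Lemma 5 (Median of means).** *Consider $n$ i.i.d. variables with variance at most $\nu$, and let $5\nu/n\le h^2\le\nu$. The median of their means over disjoint blocks of size $\lceil4\nu/h^2\rceil$ has error at least $h$ with probability at most $\exp(-nh^2/(80\nu))$.*

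*Proof.* There are at least $nh^2/(10\nu)$ blocks. By Chebyshev's inequality, each block mean has error at least $h$ with probability at most $1/4$. Apply Hoeffding's inequality to the number of such blocks. ∎

**Lemma 6 (Fano).** *For laws $(P_v)_{v\in\mathcal V}$ and any law $P_0$, every rule for identifying $v$ from $n$ i.i.d. observations has maximal error probability at least*
$$
1-\frac{n\max_v\mathrm{KL}(P_v\|P_0)+\log2}{\log|\mathcal V|}.
$$

**Lemma 7 (Gaussian matrices [3]).** *The largest singular value of an $m\times d$ standard Gaussian matrix exceeds $\sqrt m+\sqrt d+h$ with probability at most $e^{-h^2/2}$. If $m\ge d$, its smallest singular value is below $\sqrt m-\sqrt d-h$ with probability at most $e^{-h^2/2}$. A standard Gaussian vector in $\mathbb R^m$ has norm above $\sqrt m+h$ with probability at most $e^{-h^2/2}$.*

**Lemma 8 (Gilbert–Varshamov).** *For integers $m,g\ge1$, there is a set $\mathcal U\subset\mathbb R^{gm}$ of at least $(2g)^{m/4}$ unit vectors, each $m$-sparse, with pairwise squared distances at least $1/4$.*

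*Proof.* Place one entry $\pm m^{-1/2}$ in each of $m$ groups of $g$ coordinates. These vectors correspond to words of length $m$ over $2g$ letters. The binary entropy of $1/8$ is below $5/8$, so a Hamming ball of radius $m/8$ contains at most $2^{5m/8}(2g)^{m/8}\le(2g)^{3m/4}$ words. Select words greedily. Each differing letter contributes at least $2/m$ to the squared distance. ∎

## B Proofs of the estimation lemmas

### B.1 Proof of Lemma 1

Let $k'=\min\{2k,p\}$. For each set $T$ of size $k'$, choose a $1/4$-cover of the Euclidean unit sphere of $\mathbb R^T$ with at most $9^{k'}$ points. For each chosen $u$, the observable variable
$$
\langle u_A,X\rangle\langle u_{A'},X\rangle/r^2
$$
has mean $u^\top\Sigma u$. Its second moment is at most $Cr^{-4}\,\mathbb E\big[\|u_A\|_2^2\|u_{A'}\|_2^2\big]=C/r^2$.

Estimate all these means by Lemma 5 with $h=\eta/4$. By (2), the probability that some estimate errs by more than $\eta/4$ is at most
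$$
(9ep/k')^{k'}\exp(-cnr^3/\kappa^3)\le e^{-s}.
$$

Among symmetric matrices with eigenvalues in $[1/\kappa,1]$, let $\widehat\Sigma$ minimize the largest discrepancy between $u^\top\widehat\Sigma u$ and these estimates. Since $\Sigma$ is a candidate, outside the exceptional event we have $|u^\top(\widehat\Sigma-\Sigma)u|\le\eta/2$ for every chosen $u$. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on a $1/4$-cover. This gives (3). ∎

### B.2 Proof of Lemma 2

For both norms,
$$
\bar w_v^\top\widehat\Sigma v=N_j(v)^2,\qquad|\bar w_v^\top\widehat\Sigma u|\le N_j(v)N_j(u).
$$
For $j=2$ this holds because $\bar w_v=v$. For $j=1$, use $(\Pi_Tv)^\top\widehat\Sigma u=(\Pi_Tv)^\top\widehat\Sigma\Pi_Tu$ and the Cauchy–Schwarz inequality.

We next replace $\widehat\Sigma$ by $\Sigma$. For $j=1$, the weight is $k$-sparse and $\mathbb EN_2(w_v(A))^2=N_1(v)^2$. By (3) and (4), the error is at most
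$$
\eta\,\mathbb E\|w_v(A)\|_2\,\|u\|_2\le\eta\sqrt\kappa N_1(v)\cdot\frac{\kappa N_1(u)}{\sqrt r}=\tfrac12N_1(v)N_1(u).
$$
For $j=2$, it is at most $\eta\kappa N_2(v)N_2(u)\le\frac12N_2(v)N_2(u)$. This proves the first two claims.

Up to an additive constant, $\xi=\xi_1\xi_2$. Here $\xi_1=\langle w_v(A),X\rangle$, and $\xi_2$ is either $y$ or $y-\langle\bar b_{A'},X\rangle/r$. Conditionally on $(A,A')$, Hölder's inequality gives
$$
\mathbb E\xi_1^2\xi_2^2\le(\mathbb E\xi_1^2)^{3/4}(\mathbb E\xi_1^4)^{1/8}(\mathbb E\xi_2^{16})^{1/8}.
$$
By sub-Gaussianity, the last factor is at most $C(\sigma^2+M^2)$ in the known case and $C(\sigma^2+M^2+\|\bar b_{A'}\|_2^2/r^2)$ in the unknown case. Averaging over the independent sets $A$ and $A'$ yields
$$
\operatorname{Var}\xi\le CV\,\mathbb E\big[\|w_v(A)\|_\Sigma^{3/2}\|w_v(A)\|_2^{1/2}\big].
$$
For $j=1$, the bounds $\|w\|_\Sigma^2\le2N_2(w)^2$ and $\|w\|_2\le\sqrt\kappa N_2(w)$ show that the expectation is at most $2\kappa^{1/4}N_1(v)^2$. For $j=2$, it is at most $\mathbb E\|v_A/r\|_2^2\le\kappa N_2(v)^2/r$. ∎

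### B.3 Proof of Lemma 3

Choose a net point $b_0$ within $\epsilon$ of $\beta^*$. Consider a pair that contains $b_0$ and has $N_j(v)\ge16\epsilon$. Since $\beta^*-\bar b=(\beta^*-b_0)\pm v/2$, Lemma 2 shows that $\mathbb E\xi$ has the sign that favours $b_0$, and
$$
|\mathbb E\xi|\ge\tfrac14N_j(v)^2-2\epsilon N_j(v)\ge\tfrac18N_j(v)^2 .
$$

The tournament uses Lemma 5 with $h=N_j(v)^2/8$ and $\nu=\Lambda_jVN_j(v)^2$. The conditions of that lemma hold because $N_j(v)^2\le4M^2\le4V$ and $n\epsilon^2\ge C\Lambda_jV$. Group the opponents of $b_0$ by distance. The probability that some opponent at distance at least $16\epsilon$ beats $b_0$ is at most
$$
\sum_{i\ge16}(5(i+1))^D\exp\Big(-\frac{cni^2\epsilon^2}{\Lambda_jV}\Big)\le e^{-D}\le e^{-s}.
$$

Outside this event, every point that beats $b_0$ lies within $16\epsilon$ of it. By the selection rule, the output has the same property. If the output differs from $b_0$, one of the two beats the other, so they are within $16\epsilon$. ∎

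## C Construction of the hard designs

We use a repetition code, either alone or concatenated with a random linear code. Section C.1 analyzes the repetition step.

### C.1 Repetition

**Lemma 9.** *Let $G$ be a symmetric $d\times d$ matrix with eigenvalues in $[\mu,1]$, and let $z$ be a unit vector with $Gz=\mu z$. For $\ell\ge2$, put $f=\ell^{-1/2}(1,\dots,1)\in\mathbb R^\ell$ and*
$$
\Gamma=I_d\otimes(I_\ell-ff^\top)+G\otimes ff^\top,\qquad v=z\otimes f .
$$
*Then $\Gamma$ has eigenvalues in $[\mu,1]$ and $\Gamma v=\mu v$. If $F\subseteq[d]$ has law $F\sim\rho^\ell$, then*
$$
\mathbb E\big[v_O^\top(\Gamma_{OO})^{-1}v_O\big]\le\frac{4\rho}{1-\rho}+2\,\mathbb E\Big[\|z_F\|_2^2\min\Big\{\frac1\mu,\frac\ell{\lambda_{\min}(G_{FF})}\Big\}\Big].\tag{10}
$$
*An empty $F$ contributes zero.*

*Proof.* The first two claims follow from the orthogonal decomposition that defines $\Gamma$. For (10), we use
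$$
v_O^\top(\Gamma_{OO})^{-1}v_O=\max\{\langle v,w\rangle^2:w\in\mathbb R^O,\ w^\top\Gamma w\le1\}.
$$
Split a feasible $w$ into blocks $w_1,\dots,w_d$ of length $\ell$. Put $x_i=\langle f,w_i\rangle$, $R_i=\|w_i\|_2^2-x_i^2$ and $R=\sum_iR_i$. Then $\langle v,w\rangle=\langle z,x\rangle$ and $R+x^\top Gx\le1$.

Let $o_i$ be the number of observed entries in block $i$, and let $F=\{i:o_i=\ell\}$. Since $x_i^2\le(o_i/\ell)\|w_i\|_2^2$, every $i\notin F$ satisfies $x_i^2\le R_io_i/(\ell-o_i)$. Hence
$$
\langle z_{F^c},x\rangle^2\le\sum_{i\notin F}z_i^2\frac{o_i}{\ell-o_i},\qquad\|x_{F^c}\|_2^2\le(\ell-1)R .
$$
The identity $\binom\ell o\frac o{\ell-o+1}=\binom\ell{o-1}$ gives
$$
\mathbb E\Big[\frac{o_i}{\ell-o_i};\,o_i<\ell\Big]\le2\,\mathbb E\frac{o_i}{\ell-o_i+1}\le\frac{2\rho}{1-\rho}.
$$

For the fully observed blocks, we have $\|x_F\|_2^2\le\|x\|_2^2\le1/\mu$. Since $G\preceq I$, we also have
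$$
\sqrt{\lambda_{\min}(G_{FF})}\,\|x_F\|_2\le\|G^{1/2}x\|_2+\|x_{F^c}\|_2\le\sqrt{x^\top Gx}+\sqrt{(\ell-1)R}\le\sqrt\ell .
$$
Substituting these bounds into $\langle z,x\rangle^2\le2\langle z_{F^c},x\rangle^2+2\|z_F\|_2^2\|x_F\|_2^2$ proves (10). ∎

### C.2 Proof of Lemma 4

We have $H\le H_1+H_2$, where
$$
H_1=s\log\frac{ep}s\cdot\min\Big\{1,\frac{\log(1/\rho)}{\log\kappa}\Big\},\qquad
H_2=s\min\Big\{\log\frac{ep}s,\ \log\frac1\rho\Big\}.
$$
We give one construction for each term. Both use at most $p/2$ coordinates. On the remaining coordinates, we extend $\Gamma$ by the identity and the vectors by zero.

**Long repetition.** Set
$$
\ell=1+\Big\lceil\frac{\log\kappa}{\log(1/\rho)}\Big\rceil,\qquad m=\Big\lfloor\frac s{2\ell}\Big\rfloor,\qquad g=\Big\lfloor\frac ps\Big\rfloor .
$$
The assumption $s\ge C\log\kappa$ ensures $m\ge16$. Apply Lemma 9 with $d=gm$, $G=\mu I$, and $z$ ranging over the set $\mathcal U$ of Lemma 8.

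The resulting vectors have length $\ell gm\le p/2$, sparsity $\ell m\le s/2$, and pairwise squared distances at least $1/4$. The last term of (10) is at most $2\rho^\ell/\mu\le\rho$, so (8) holds. Finally,
$$
\log|\mathcal V|\ge\tfrac m4\log(2g)\ge\max\{\log16,\ cH_1\}.
$$

If $\kappa\le1/\rho$, then $H_1\ge H$ and $\ell=2$. Taking $z=e_1$ supplies $v^\circ$, and the lemma is proved in this case. From now on, assume $\kappa>1/\rho$.

**A random outer code.** Let $\ell\ge2$ be the least integer with $\bar\rho^{\,\ell-1}\le1/64$. It is a constant. Set
$$
m=\Big\lfloor\frac s{4\ell}\Big\rfloor,\qquad g=\Big\lfloor\min\Big\{\frac1\rho,\frac ps\Big\}\Big\rfloor,\qquad d=(g+1)m .
$$
By the assumption on $s$, we may take $m$ to be at least a large constant multiple of $\log\kappa$. Let $\Psi$ be an $m\times gm$ matrix with independent $N(0,1/m)$ entries, and form the parity-check matrix $P=[\Psi\ \ I_m]$.

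Call $F\subseteq[d]$ *decodable* if $\|x\|_2^2\le29\|Px\|_2^2$ for all $x\in\mathbb R^F$. We claim that, over $\Psi$ and an independent $F\sim\rho^\ell$,
$$
\mathbb P(F\text{ is not decodable})\le3e^{-m/96}.\tag{11}
$$

Since $\mathbb E|F|\le2m\rho^{\ell-1}\le m/32$, Chernoff's bound gives $|F|\le m/16$ except with probability $e^{-m/96}$. Fix such an $F$. Write $F=F_1\cup F_2$, where $F_1$ indexes columns of $\Psi$ and $F_2$ indexes columns of $I_m$. Let $\Psi_1$ consist of the columns in $F_1$. Let $\Psi_1'$ be $\Psi_1$ with the rows corresponding to $F_2$ deleted. By Lemma 7, except with probability $e^{-9m/32}+e^{-m/50}$,
$$
\|\Psi_1\|\le2,\qquad\sigma_{\min}(\Psi_1')\ge\sqrt{15/16}-\tfrac14-\tfrac15\ge\tfrac12 .
$$
For $x=(x_1,x_2)\in\mathbb R^F$, the rows outside $F_2$ then give $\|x_1\|_2\le2\|Px\|_2$. Consequently $\|x_2\|_2\le\|Px\|_2+2\|x_1\|_2\le5\|Px\|_2$. This proves (11).

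Take $\mathcal U$ from Lemma 8 for the present $m$ and $g$. We can fix $\Psi$ so that:

1. $\|\Psi\|\le3\sqrt g$ and $\|\Psi e_1\|_2\le2$;
2. at least half of the vectors $u\in\mathcal U$ satisfy $\|\Psi u\|_2\le2$;
3. $\mathbb P_F(F\text{ is not decodable})\le12e^{-m/96}\le\kappa^{-2}$.

Indeed, by Lemma 7, (11) and Markov's inequality, the total probability of failure is at most $4e^{-m/2}+1/4<1$.

We now have $\|P\|^2\le10g$. Obtain $G$ from $P^\top P/(10g)$ by raising every eigenvalue below $\mu$ to $\mu$. Then $G$ has eigenvalues in $[\mu,1]$ and acts as multiplication by $\mu$ on $\ker P$. Every nonempty decodable $F$ satisfies
$$
\lambda_{\min}(G_{FF})\ge\frac1{290g}\ge\frac\rho{290}.
$$
For any unit $z\in\ker P$, the expectation on the right of (10) is therefore at most
$$
290\,\ell\rho^{\ell-1}+\frac{\kappa^{-2}}{\mu}\le C\rho,
$$
where we used $\ell\ge2$ and $1/\kappa<\rho$.

For each $u$ retained in item 2, define
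$$
z_u=c_u(u,-\Psi u)\in\ker P,\qquad c_u=(1+\|\Psi u\|_2^2)^{-1/2}\ge1/\sqrt5 .
$$
Let $\mathcal V$ consist of the vectors $z_u\otimes f$. They have length $\ell d\le p/2$ and sparsity at most $2m\ell\le s/2$, and they satisfy (8). Their separation follows from
$$
\|z_u-z_{u'}\|_2^2\ge\|c_uu-c_{u'}u'\|_2^2\ge c_uc_{u'}\|u-u'\|_2^2\ge\tfrac1{20}.
$$
Their number is at least $\frac12(2g)^{m/4}\ge\max\{16,e^{cH_2}\}$. The choice $u=e_1$ gives a vector $v^\circ$ with $\|v^\circ\|_\infty\ge1/\sqrt{5\ell}$.

The larger of the two packings has at least $e^{cH}$ elements, which completes the proof. ∎
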